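# EXACT ASYMPTOTICS IN ESTIMATION OF THE $L_r$-NORM FOR EVEN $r$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Integral norm, exact constant, Hölder class, limit experiment, stationary process.

**Abstract.** A function $f$ from a known Hölder ball of smoothness $\beta$ is observed in Gaussian white noise of level $n^{-1/2}$, and $\|f\|_r$ is to be estimated for an even integer $r$. Lepski, Nemirovski and Spokoiny showed that the minimax risk has order $n^{-\beta/(2\beta+1-1/r)}$. We prove that the normalized risk converges, for every $\beta>0$ and every even $r$, and we identify the limit. It is the minimax risk in a Gaussian problem whose parameter is the law of a stationary process with Hölder paths. There the moment functions of order below $r$ are observed exactly, and that of order $r$ is observed in white noise.

We have no closed formula for the limit, but a two-point extremal problem determines it within an absolute factor. The same problem gives the exact length of the shortest fixed-length confidence interval, when first $n\to\infty$ and then the level tends to one. For fixed $\beta$, the optimal constant tends to zero as $r\to\infty$, while the constant of the known rate-optimal estimator with a fixed kernel tends to infinity.

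## 1. Introduction

A minimax theory for a functional of a noisy signal usually develops in two steps. One first finds the rate of convergence and then the constant in front of it. For linear functionals, both are governed to within a small factor by a modulus of continuity, see Donoho and Liu (1991) and Donoho and Low (1992). Smooth functionals of sufficiently regular signals can be estimated efficiently at the rate $n^{-1/2}$, see Ibragimov, Nemirovski and Khasminski (1986). For quadratic functionals at slower rates, Donoho and Nussbaum (1990) studied the best quadratic rules, and Klemelä (2006) obtained sharp adaptive results on $l_p$-bodies.

Integral norms are not differentiable at the origin, and less is known about them. Lepski, Nemirovski and Spokoiny (1999), referred to below as LNS, found that on a Hölder ball the answer depends on whether $r$ is an even integer. If it is not, the rate differs from $n^{-\beta/(2\beta+1)}$ only by a logarithmic factor. If it is, the minimax risk lies between two constant multiples of $n^{-\beta/(2\beta+1-1/r)}$. Han, Jiao and Mukherjee (2020) determined the rates on Nikolskii–Besov balls with integrability index in $[r,\infty)$. Collier, Comminges and Tsybakov (2020) treated sparse vectors, and Goldenshluger and Lepski (2020) treated densities. None of these results determines the constant.

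Exact constants are available in some neighbouring problems. These include the $l_1$-norm of a bounded normal mean (Cai and Low, 2011), signal detection in $L_2$ (Ermakov, 1990), and recovery of a Hölder function in the uniform norm (Korostelev, 1993; Donoho, 1994). We know of no such result for an even integral norm on a Hölder ball, even for $r=2$.

Here we take the second step for all even $r$ and all $\beta>0$. We show that the two constants in Theorem 2.3 of LNS can be replaced asymptotically by a single one, and we describe it through a limit experiment. Other values of $r$ are not considered.

The limit experiment reveals something that the rate does not. The LNS estimator uses one statistic of degree $r$. At the critical bandwidth, however, all similar statistics of lower degree are asymptotically free of noise. Using them reduces the risk by a factor that is unbounded in $r$.

The Hermite statistics in our upper bound and the moment-matching priors in our lower bound come from LNS, who took the former from Ibragimov, Nemirovski and Khasminski (1986). The use of limit experiments follows Le Cam (1986). The main new work is to make the two bounds meet. The upper bound leads to stationary processes with unbounded paths, while the lower bound needs independent bounded blocks. Ordinary truncation fails, because it perturbs the lower moments, and an arbitrarily small perturbation of a noiseless quantity may disclose the parameter. We give two constructions that keep these moments exactly matched, one for $\beta<1$ and one for $\beta\ge1$.

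Section 2 contains the results, Section 3 the estimators, and Section 4 the proofs.

## 2. Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1].$$
Write $\beta=m+\gamma$, where $m\ge0$ is an integer and $0<\gamma\le1$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R$ with $|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^\gamma$. For $0<\varrho\le\infty$, its subclass $\Sigma_\varrho(\beta,L)$ is defined by $|f|\le\varrho$ on $[0,1]$. We abbreviate $\Sigma=\Sigma(\beta,1)$.

Throughout, $r\ge2$ is even and $\|f\|_r$ is the norm of $L_r[0,1]$. Put
$$h_n=(L^2n)^{-1/(2\beta+1-1/r)},\qquad \rho_n=Lh_n^\beta=L^{\frac{1-1/r}{2\beta+1-1/r}}\,n^{-\frac{\beta}{2\beta+1-1/r}}.$$
A *loss* is a nondecreasing Lipschitz function $l$ on $[0,\infty)$ with $l(0)=0$. The normalized minimax risk is
$$R_n(l)=\inf_{\hat F}\ \sup_{f\in\Sigma_\varrho(\beta,L)}E\,l\big(\rho_n^{-1}|\hat F-\|f\|_r|\big).$$
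Estimators may be randomized. For convex $l$ this makes no difference, by Jensen's inequality.

We now describe the limit experiment. Let $\mathcal P$ be the set of laws $\mu$ of stationary processes $x(t)$, $t\in\mathbb R$, with paths in $\Sigma$ and $E_\mu x(0)^r<\infty$. Put
$$M_k^\mu(t_1,\dots,t_k)=E_\mu\, x(t_1)\cdots x(t_k),\qquad F(\mu)=\big(E_\mu x(0)^r\big)^{1/r}.$$
The observation consists of
$$M_1^\mu,\dots,M_{r-1}^\mu\quad\text{and}\quad dV(u)=M_r^\mu(0,u)\,du+\sqrt{r!}\,dW(u),\quad u\in\mathbb R^{r-1},\tag{2.1}$$
where $dW$ is white noise on $\mathbb R^{r-1}$. Define
$$C^*(l)=\inf_{\hat F}\sup_{\mu\in\mathcal P}E\,l\big(|\hat F-F(\mu)|\big),$$
with $\hat F$ based on (2.1). For $l(z)=z$ we write $C^*(\beta,r)$.

**Theorem 2.1.** *Let $\beta,L>0$, $0<\varrho\le\infty$, and let $r$ be even. For every loss $l$,*
$$\lim_{n\to\infty}R_n(l)=C^*(l)<\infty .$$
*In particular,*
$$\inf_{\hat F}\sup_{f\in\Sigma_\varrho(\beta,L)}E\big|\hat F-\|f\|_r\big|=\big(C^*(\beta,r)+o(1)\big)\rho_n .$$

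The next result relates the constant to an extremal problem that involves no noise. Call $\mu,\mu'\in\mathcal P$ *matched* if $M_k^\mu=M_k^{\mu'}$ for all $k<r$. Put
$$d(\mu,\mu')^2=\frac1{r!}\int_{\mathbb R^{r-1}}\big(M_r^\mu(0,u)-M_r^{\mu'}(0,u)\big)^2du,$$
$$\Omega=\sup\{|F(\mu)-F(\mu')|:\ \mu,\mu'\text{ matched},\ d(\mu,\mu')\le1\}.$$
Let $\Delta_n(\alpha)$ be the infimum of those $\Delta$ for which some estimator satisfies $P(|\hat F-\|f\|_r|>\Delta)\le\alpha$ for all $f\in\Sigma_\varrho(\beta,L)$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, $0<\Omega<\infty$ and*
$$0.3\,\Omega\le C^*(\beta,r)\le2.3\,\Omega .$$
*Moreover, as $\alpha\to0$, both $\liminf_n\Delta_n(\alpha)/\rho_n$ and $\limsup_n\Delta_n(\alpha)/\rho_n$ equal*
$$(1+o(1))\,\frac\Omega2\Big(8\log\frac1\alpha\Big)^{\beta/(2r\beta+r-1)} .$$

The last result compares the optimal constant with that of the LNS estimator, which is recalled in Section 3.

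**Theorem 2.3.** *For every even $r$,*
$$C^*(\beta,r)\le C\,r^{-\beta/(2\beta+1)}\log r,$$
*where $C$ depends only on $\beta$. In contrast, fix a continuous kernel $\psi$ supported in $[-1,1]$ with $\int\psi=1$. For every $\delta>0$, the LNS estimator $\hat F_{n,\delta}$ with kernel $\psi$ and bandwidth $\delta h_n$ satisfies*
$$\liminf_n\ \rho_n^{-1}\sup_{f\in\Sigma_\varrho(\beta,L)}E\big|\hat F_{n,\delta}-\|f\|_r\big|\ge c\,r^{\beta/(2\beta+1)},$$
*where $c>0$ depends only on $\beta$ and $\psi$.*

## 3. Estimation procedures

It is convenient to change the scale. Put $T=1/h_n$, $x(s)=f(s/T)/\rho_n$ and $Y(s)=TX(s/T)/\rho_n$. Then $x\in\Sigma$ and
$$dY(s)=x(s)\,ds+\sigma\,dW(s),\qquad s\in[0,T],\qquad \sigma=T^{1/(2r)}.\tag{3.1}$$
The target becomes
$$F_T(x)=\Big(\frac1T\int_0^Tx^r\Big)^{1/r}=\|f\|_r/\rho_n.$$

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$, and $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$. Let $H_k(y;v)=E(y+i\sqrt v\,\xi)^k$, with $\xi$ standard normal. If $\eta\sim N(a,v)$, then $EH_k(\eta;v)=a^k$. For a bounded function $\psi$ supported in $[-R,R]$ and $1\le k\le r$, set
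$$S_{k,\psi}=\frac1T\int_R^{T-R}H_k\Big(\int\psi(t-s)\,dY(t);\ \sigma^2\|\psi\|^2\Big)ds .$$
Apart from a boundary correction, the LNS estimator is $\rho_n(S_{r,\psi_\delta})_+^{1/r}$.

At $x=0$, the standard deviation of $S_{k,\psi}$ has order $\sigma^kT^{-1/2}$. This tends to zero for $k<r$ and is constant for $k=r$, which explains the form of (2.1).

Our estimator has two parts.

*The pilot.* Divide $[0,T]$ into $\lceil T/\delta\rceil$ equal cells. Let $g$ be the orthogonal projection of $x$ onto the functions that are polynomials of degree at most $m$ on each cell. Let $\hat g$ be the corresponding projection of $dY$. Put
$$\tilde F=\Big(\frac1T\int_0^TH_r\big(\hat g(s);\operatorname{Var}\hat g(s)\big)\,ds\Big)_+^{1/r}.$$

*The main rule.* This is a rule $G$ with values in a bounded interval $[0,B]$. It depends on finitely many statistics $S_{k,\psi}$, and its form does not depend on $n$. We obtain it in Section 4.2 from a minimax theorem, so this step is not explicit.

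The estimator of $F_T(x)$ is
$$\hat F=\tilde F\ \text{ if }\tilde F>B/2,\qquad \hat F=G\ \text{ otherwise}.\tag{3.2}$$
For suitable $\delta$, $B$ and $G$, its limiting maximal risk is arbitrarily close to $C^*(l)$.

## 4. Proofs

We may assume that $l$ has Lipschitz constant at most one. We shall define two numbers $\overline C$ and $\underline C$ and prove, in Sections 4.2, 4.3 and 4.4 respectively, that
$$\max\{\limsup_n R_n(l),\,C^*(l)\}\le\overline C,\qquad \underline C\le\min\{\liminf_n R_n(l),\,C^*(l)\},\qquad \overline C\le\underline C.\tag{4.1}$$
Together with the finiteness of $C^*(l)$, shown in Section 4.2, this gives Theorem 2.1.

### 4.1. A compact parameter set

Write $|x|_I$ for the mean of $|x|$ over an interval $I$.

**Lemma 4.1.** *Let $x\in\Sigma$, let $I$ have length $S$, and let $s,t$ lie in the concentric interval of length $3S$. With $C$ depending only on $\beta$,*
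$$|x(t)|\le C\big(|x|_I+S^\beta\big),\qquad |x(t)-x(s)|\le C\Big(\frac{|t-s|}S|x|_I+S^\beta\Big).$$
*The sets $\{x\in\Sigma:|x|_{[0,1]}\le a\}$ are compact for locally uniform convergence of the derivatives of order at most $m$.*

*Proof.* On the larger interval, $x$ is within $CS^\beta$ of its Taylor polynomial $p$ of degree $m$. Equivalence of norms on polynomials gives $|p|+S|p'|\le C|p|_I$ there. Both inequalities follow. For $I=[0,1]$ the same argument bounds all coefficients of $p$, and the Arzelà–Ascoli theorem gives compactness. ∎

Weak convergence of laws will refer to $C(\mathbb R)$ with locally uniform convergence.

**Lemma 4.2.** *Let $\mu_i$ be laws on $\Sigma$ such that $\limsup_i\sup_{|t|\le S}E_{\mu_i}x(t)^r\le B^r$ for every $S$. Then $(\mu_i)$ is tight. If $\mu_i\to\mu$ weakly and $\psi$ is bounded with compact support, then the expectations of*
$$\langle x,\psi\rangle^k\quad(k<r)\qquad\text{and}\qquad Q_\psi(x)=\langle x,\psi\rangle^r-\Big(x(0)\int\psi\Big)^r$$
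*converge to their values under $\mu$.*

*Proof.* Tightness follows from Lemma 4.1 and Markov's inequality. The functionals are continuous, so it remains to check asymptotic uniform integrability. For $k<r$, this follows from the bound on the $r$-th moments. For all large $S$, Lemma 4.1 gives
$$|Q_\psi(x)|\le C_\psi\big(|\langle x,\psi\rangle|+|x(0)|\big)^{r-1}\big(S^{-1}|x|_{[-S,S]}+S^\beta\big).$$
By Hölder's inequality, the first of the two resulting terms has limiting expectation $O(1/S)$. The second is bounded in $L_{r/(r-1)}$ for fixed $S$. ∎

Part of the $r$-th moment can be lost in a weak limit, so we enlarge the parameter. Let
$$\Theta_B=\{\theta=(\mu,F_\theta):\ \mu\in\mathcal P,\ F(\mu)\le F_\theta\le B\},\qquad c_\theta=F_\theta^r-F(\mu)^r .$$
Put $M_k^\theta=M_k^\mu$ for $k<r$, and $M_r^\theta=M_r^\mu+c_\theta$. Then $|M_r^\theta|\le B^r$ and
$$\langle M_r^\theta,\psi^{\otimes r}\rangle=F_\theta^r\Big(\int\psi\Big)^r+E_\mu Q_\psi.$$
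By Lemma 4.2 and Fatou's lemma, $\Theta_B$ is compact and metrizable, and all the functions $\theta\mapsto\langle M_k^\theta,\psi^{\otimes k}\rangle$, $k\le r$, are continuous.

For compactly supported $\varphi\in L_2(\mathbb R^r)$, define
$$\varphi^\sharp(u)=\int\varphi(s,s+u_1,\dots,s+u_{r-1})\,ds,\qquad Z(\varphi)=\sqrt{r!}\int(\operatorname{Sym}\varphi)^\sharp\,dW,$$
where Sym denotes symmetrization. A change of variables gives
$$\langle\varphi^\sharp,\tilde\varphi^\sharp\rangle=\int\big\langle\varphi,\tilde\varphi(\cdot+s,\dots,\cdot+s)\big\rangle\,ds.\tag{4.2}$$
Thus $\|\varphi^\sharp\|$ is unchanged by permuting the variables. If one variable is confined to an interval of length $b$ on the support of $\varphi$, the Cauchy–Schwarz inequality gives
$$\|\varphi^\sharp\|^2\le b\|\varphi\|^2,\qquad \operatorname{Var}Z(\varphi)\le r!\,b\,\|\varphi\|^2.\tag{4.3}$$

Put $O(\varphi)=\langle M_r^\theta,\varphi\rangle+Z(\varphi)$. Let $\mathcal D$ be the countable set of compactly supported step functions with rational values and breakpoints. The observation $O$ is the sequence with coordinates
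$$O_{k,\psi}=\langle M_k^\theta,\psi^{\otimes k}\rangle\quad(k<r),\qquad O_{r,\psi}=O(\psi^{\otimes r}),\qquad\psi\in\mathcal D.$$
By polarization, density and (4.3), $O$ determines $M_k^\theta$ for $k<r$, and it determines each $O(\varphi)$ almost surely. When $c_\theta=0$, it can be computed from (2.1).

For a prior $\Pi$ on $\Theta_B$, let $\mathcal R(\Pi)$ be the Bayes risk for estimating $F_\theta$ from $O$. Define
$$\overline C=\sup_B\sup_\Pi\mathcal R(\Pi).$$

### 4.2. Proof of the upper bound in Theorem 2.1

**Lemma 4.3.** *Let $J\subset[0,T]$ be an interval. Let $\eta$ be a centred Gaussian process on $J$ whose variance $v(s)$ and range of dependence are bounded uniformly in $T$. Suppose that $\sup_J|g|\le CT^{1/r}a$ and $\int_Jg^r\le CTa^r$, where $a\ge1$. Then, for $k\le r$,*
$$\frac1T\int_JH_k(g+\sigma\eta;\sigma^2v)=\frac1T\int_Jg^k+\mathbf 1_{\{k=r\}}\frac1{\sqrt T}\int_JH_r(\eta;v)+U,$$
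*where $EU^2\le C'T^{-1/r}a^{2r-2}$. The middle term has bounded variance.*

*Proof.* We have
$$H_k(g+\sigma\eta;\sigma^2v)=\sum_{j=0}^k\binom kj g^{k-j}\sigma^jH_j(\eta;v).$$
The contribution of a term with $j\ge1$ is centred. Since the range of dependence is bounded, its variance is at most $CT^{j/r-2}\int_J|g|^{2(k-j)}$. This is bounded when $j=r$.

Let $j<r$. If $2(k-j)\le r$, the bound is at most $CT^{j/r-1}a^{2(k-j)}$. Otherwise we bound $2(k-j)-r$ of the factors by $\sup|g|$ and obtain at most $CT^{-j/r}a^{2(k-j)}$. ∎

**The pilot.** We have $|x-g|\le C\delta^\beta$ and $\sup|g|\le C_\delta T^{1/r}F_T(g)$. Apply Lemma 4.3 with $a=\max\{1,F_T(g)\}$, and use
$$|u_+^{1/r}-z|\le\min\{|u-z^r|^{1/r},\ z^{1-r}|u-z^r|\},\qquad z\ge0.\tag{4.4}$$
This gives $E(\tilde F-F_T(g))^2\le C_\delta(a^{2-2r}+T^{-1/r})$.

Fix $\varepsilon>0$ and take $\delta$ small. Writing $F=F_T(x)$, we obtain for large $T$
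$$E(\tilde F-F)^2\le C_\varepsilon\ \text{ for all }x\in\Sigma,\qquad E|\tilde F-F|\le\varepsilon\ \text{ if }F\ge B_\varepsilon.\tag{4.5}$$

The same bounds hold in experiment (2.1), with $F=F(\mu)$ and $\tilde F=O(\psi_\delta^{\otimes r})_+^{1/r}$. Here $\psi$ is a bounded kernel supported in $[-1,1]$ that reproduces polynomials of degree $m$. Indeed, $|\langle x,\psi_\delta\rangle-x(0)|\le C\delta^\beta$, and the noise has a fixed variance. In particular, $C^*(l)<\infty$.

Fix $B\ge4\max\{B_\varepsilon,C_\varepsilon/\varepsilon\}$.

**The main rule.** Fix a finite $\varepsilon$-net of $[0,B]$. Consider the randomized rules that choose a point of this net with probabilities depending continuously on finitely many coordinates of $O$. Their risk functions form a convex subset of $C(\Theta_B)$. By the separation theorem,
$$\inf_G\max_\theta\operatorname{risk}(G,\theta)=\sup_\Pi\inf_G\int\operatorname{risk}(G,\theta)\,d\Pi.$$
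For fixed $\Pi$, every measurable rule with values in the net can be approximated by such rules in $L_1$ of the marginal law of $O$. So the right side is at most $\overline C+\varepsilon$. Choose $G$ with maximal risk at most $\overline C+2\varepsilon$. In model (3.1), apply it with $S_{k,\psi}$ in place of $O_{k,\psi}$.

We claim that
$$\limsup_{T\to\infty}\ \sup_{x\in\Sigma,\ F_T(x)\le B}E\,l(|G-F_T(x)|)\le\overline C+2\varepsilon.\tag{4.6}$$
Take any sequence $x_T\in\Sigma$ with $F_T(x_T)\le B$. Apply Lemma 4.1 to subintervals of $[0,T]$ whose length $S$ tends to infinity slowly. It gives
$$\sup_{[-S,T+S]}|x_T|\le C\big(B(T/S)^{1/r}+S^\beta\big)=o(T^{1/r}).\tag{4.7}$$
Let $\mu_T$ be the law of $x_T(s+\cdot)$ with $s$ uniform on $[0,T]$. By (4.7), Lemma 4.2 applies. A fixed shift changes $\mu_T$ by $O(1/T)$ in total variation, so every weak limit is stationary. Hence, along a subsequence, $(\mu_T,F_T(x_T))$ converges to some $\theta\in\Theta_B$. By Lemma 4.2 and (4.7),
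$$ES_{k,\psi}\to\langle M_k^\theta,\psi^{\otimes k}\rangle,\qquad k\le r.$$

By Lemma 4.3, the only fluctuations that do not vanish occur for $k=r$. They are
$$\frac1{\sqrt T}\int_R^{T-R}H_r\Big(\int\psi(t-s)\,dW(t);\|\psi\|^2\Big)ds.$$
The central limit theorem for finitely dependent stationary sequences shows that they are jointly asymptotically normal, with covariances $r!\int\langle\psi,\tilde\psi(\cdot+s)\rangle^rds$. By (4.2), these are the covariances of the variables $Z(\psi^{\otimes r})$. Thus the inputs of $G$ converge in law to the corresponding coordinates of $O$ under $\theta$, and the risk converges to $\operatorname{risk}(G,\theta)$. This proves (4.6).

**The combined estimator.** Consider (3.2) in three cases.

- If $F\le B/4$, the pilot is used only when $|\tilde F-F|>B/4$. By (4.5), it adds at most $4C_\varepsilon/B\le\varepsilon$ to the risk of $G$.
- If $B/4<F\le B$, it adds at most $E|\tilde F-F|\le\varepsilon$.
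- If $F>B$, then $G$ is used only when $F\le2|\tilde F-F|$. Hence $|\hat F-F|\le2|\tilde F-F|$, and the risk is at most $2\varepsilon$.

Therefore $\limsup R_n(l)\le\overline C+3\varepsilon$. The same three cases in experiment (2.1) give $C^*(l)\le\overline C+3\varepsilon$. This proves the first inequality in (4.1).

### 4.3. Proof of the lower bound in Theorem 2.1

Let $\mathcal S_b$ be the set of $y\in\Sigma$ that vanish outside $[0,b]$ and satisfy
$$|y^{(m)}(t)|\le\tfrac12\min(t,b-t)^\gamma,\qquad t\in[0,b].$$
This set is uniformly bounded. Any concatenation of its elements belongs to $\Sigma$: if $s$ and $t$ lie in different blocks, the $m$-th derivative at each of them is at most $\frac12|t-s|^\gamma$ in absolute value.

For a finite measure $\nu$ on functions on $[0,b]$, put
$$N_k(\nu)=\int y^{\otimes k}\,\nu(dy),\qquad F(\nu)^r=\frac1b\int_0^bN_r(\nu)(t,\dots,t)\,dt.$$
Thus $N_0(\nu)$ is the total mass.

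A *block problem* consists of a length $b$ and finitely many probability laws $\nu_i$ on $\mathcal S_b$, with prior weights $\pi_i$, such that $N_k(\nu_i)$ does not depend on $i$ for $k<r$. One observes $N_r(\nu_i)$ in white noise of level $\sqrt{r!\,b}$ on $[0,b]^r$, and estimates $F(\nu_i)$. Let $\underline C$ be the supremum of the Bayes risks of all block problems.

**Comparison with model (3.1).** Fix a block problem. Draw $i$ with probability $\pi_i$. Let $x$ be the concatenation of $\lfloor T/b\rfloor$ independent draws from $\nu_i$, extended by zero. For large $n$, the corresponding $f$ belongs to $\Sigma_\varrho(\beta,L)$. By the law of large numbers, $E|F_T(x)-F(\nu_i)|\to0$, so we may take $F(\nu_i)$ as the target.

The density of one block with respect to pure noise is
$$p_i=\int\exp\Big\{\sigma^{-1}\int y\,dW-\tfrac12\sigma^{-2}\|y\|^2\Big\}\,\nu_i(dy).$$
In its expansion in powers of $\sigma^{-1}$, the $k$-th coefficient is $I_k(N_k(\nu_i))/k!$, where $I_k$ is the multiple Wiener integral. Put $\Gamma_i=N_r(\nu_i)-N_r(\nu_1)$. Since the paths are bounded and $\sigma^r=\sqrt T$, Taylor's formula gives
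$$\sqrt T\,(p_i-p_1)\to I_r(\Gamma_i)/r!,\qquad p_1\to1$$
in every $L_q$, $q<\infty$. By Jensen's inequality, $1/p_1$ is bounded in every such $L_q$.

Under $p_1$, the variables $\sqrt T(p_i/p_1-1)$ are therefore centred, their third absolute moments are bounded, and their covariances tend to $\langle\Gamma_i,\Gamma_j\rangle/r!$. Expand the logarithm and sum over the blocks. The log-likelihood ratios converge jointly to a normal vector with covariances $\langle\Gamma_i,\Gamma_j\rangle/(r!\,b)$ and means equal to minus half the variances. This is their law in the block problem.

The Bayes risk is the expectation, under the first hypothesis, of
$$\min_z\sum_i\pi_i\,l(|z-F(\nu_i)|)\,\mathcal L_i,$$
where $\mathcal L_i$ are the likelihood ratios. This is a nonnegative continuous function of $(\mathcal L_i)$. Fatou's lemma now gives $\liminf R_n(l)\ge\underline C$.

**Comparison with experiment (2.1).** Concatenate independent draws from $\nu_i$ along the whole line, and apply a shift uniform on $[0,b]$. This gives $\mu_i\in\mathcal P$ with $F(\mu_i)=F(\nu_i)$.

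Given the shift, moments factor over the blocks. Hence the $\mu_i$ are matched, and their $r$-th moments differ only when all $r$ points fall in one block. Consequently
$$M_r^{\mu_i}(0,\cdot)-M_r^{\mu_1}(0,\cdot)=b^{-1}\Gamma_i^\sharp.$$
By (4.3), the linear map $b^{-1/2}\Gamma\mapsto b^{-1}\Gamma^\sharp$ is a contraction. Observation (2.1) for this family can thus be generated from the block observation by an affine map and the addition of independent Gaussian noise. So $C^*(l)\ge\underline C$, and the second inequality in (4.1) is proved.

### 4.4. Proof that the two bounds coincide

Fix $B$ and a prior $\Pi$ on $\Theta_B$. We must show that $\mathcal R(\Pi)\le\underline C$.

We first condition on certain quantities that $O$ determines exactly. Let $K(t)=(1-|t|)_+$. By the mean ergodic theorem, $\langle x,K_S\rangle$ converges in $L_r(\mu)$, as $S\to\infty$, to a shift-invariant variable $\bar x$. For $1\le j+k\le r$, $k<r$ and $\psi\in\mathcal D$, put
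$$\tau_{j,k,\psi}(\theta)=\lim_{S\to\infty}\big\langle M_{j+k}^\theta,K_S^{\otimes j}\otimes\psi^{\otimes k}\big\rangle=E_\mu\,\bar x^j\langle x,\psi\rangle^k+\mathbf 1_{\{j+k=r\}}\,c_\theta\Big(\int\psi\Big)^k.\tag{4.8}$$

These are Borel functions of $\theta$, and each is almost surely a function of $O$. For $j+k<r$ this is clear. For $j+k=r$ we have $j\ge1$. By (4.3), the variance of $Z(K_S^{\otimes j}\otimes\psi^{\otimes k})$ is then $O(S^{-j})$ if $k\ge1$ and $O(S^{1-r})$ if $k=0$. In both cases it tends to zero.

It follows that $\mathcal R(\Pi)$ is the average of the Bayes risks of the conditional priors given the countable family (4.8). We may therefore assume that **$\Pi$ is carried by a set on which all the quantities (4.8) are constant**. By continuity, they are then constant for all compactly supported $\psi\in L_2$. In particular, $M_k^\theta$ is constant for $k<r$.

**Lemma 4.4.** *For such a prior and $0<\varepsilon<1/2$, there exist $b\ge1$, a linear contraction $A$ of $L_2[0,b]$, a Borel set $\Theta'$ with $\Pi(\Theta')\ge1-\varepsilon$, and finite positive measures $\nu_\theta$ on $(1+\varepsilon)\mathcal S_b$, $\theta\in\Theta'$, such that:*

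(i) *$N_k(\nu_\theta)$ does not depend on $\theta$ for $0\le k<r$, and $1\le N_0(\nu_\theta)\le1+\varepsilon$;*

(ii) *$N_r(\nu_\theta)-A^{\otimes r}M_r^\theta$ does not depend on $\theta$;*

(iii) *$|F(\nu_\theta)-F_\theta|\le\varepsilon$.*

We first deduce that $\mathcal R(\Pi)\le\underline C$. Divide the measures by their common mass, and the paths by $1+\varepsilon$. We obtain probability laws on $\mathcal S_b$ with common lower moments. Their $r$-th moments are $\lambda A^{\otimes r}M_r^\theta+N$, where $0<\lambda\le1$ and $N$ are fixed. Their values of $F$ are within $C_B\varepsilon$ of $F_\theta$.

For $\varphi\in L_2([0,b]^r)$, the statistic
$$\lambda\,O\big((A^*)^{\otimes r}\varphi\big)+\langle N,\varphi\rangle$$
has the same mean as the block observation tested against $\varphi$. By (4.3), its variance is at most $r!\,b\|\varphi\|^2$. Adding an independent Gaussian process with the complementary covariance, we generate the block observation from $O$. Under $\Pi(\cdot\mid\Theta')$, the Bayes risk based on the block observation is therefore at least $\mathcal R(\Pi)-C_B\varepsilon$.

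It remains to make the prior finite. The map $\theta\mapsto(A^{\otimes r}M_r^\theta,F_\theta)$ is Borel with values in a separable space. Up to probability $\varepsilon$, partition $\Theta'$ into finitely many sets on which this map oscillates by at most $\varepsilon$. Move the mass of each set to one of its points. This changes the law of the observation by at most $\varepsilon$ in total variation, and the Bayes risk by at most $C_B\varepsilon$. The result is a block problem. Hence $\underline C\ge\mathcal R(\Pi)-C_B\varepsilon$, and we let $\varepsilon\to0$.

*Proof of Lemma 4.4.* Let $\eta>0$ be sufficiently small in terms of $\varepsilon$, $B$ and $r$. Choose $a>0$ and a smooth function $\omega$ supported in $[2a,1-2a]$, with $0\le\omega\le1$ and $\int\omega^r\ge1-\eta$. Put $w(t)=\omega(t/b)$. The length $b$ will be chosen last.

**The case $\beta<1$.** We remove low frequencies by a linear filter, restore $\bar x$, and then make the paths bounded by a change of scale and weight.

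Define
$$Dx=\frac1J\sum_{j=1}^J\big(x-K_{2^j}*x\big).$$
The Fourier transform of $K$ takes values in $[0,1]$, so $D$ is a contraction of $L_2(\mathbb R)$. Also $D1=0$.

For $x\in\Sigma$ we have $|x-K_S*x|\le S^\beta$ and $|(K_S*x)'|\le2S^{\beta-1}$. The increment of $x-K_S*x$ over a distance $u$ is thus at most
$$\min\{2S^\beta,\ u^\beta+2uS^{\beta-1}\}.$$
Use the first bound for $S<u$ and the second for $S\ge u$, and sum over dyadic $S$. This gives
$$Dx\in(1+C/J)\Sigma,\qquad |Dx|\le2^{J\beta}.\tag{4.9}$$

For every $\theta$, we have $Dx(0)+\bar x\to x(0)$ in $L_r(\mu)$ as $J\to\infty$. Fix $J$ so that $C/J\le\varepsilon/2$ and
$$\big|E_\mu(Dx(0)+\bar x)^r-E_\mu x(0)^r\big|\le\eta$$
on a set $\Theta'$ of probability at least $1-\varepsilon$.

Put $Ax=w\,Dx$. For large $b$, it depends only on the restriction of $x$ to $[0,b]$. It is a contraction of $L_2[0,b]$, and $A1=0$. For a large constant $v$, let
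$$y=w\,(Dx+\bar x),\qquad q=(1+\bar x^2/v^2)^{1/2}.$$
Define $\nu_\theta$ by its action on test functions $P$:
$$\int P\,d\nu_\theta=\frac12\sum_\pm\Big\{E_\mu\big[q^rP(\pm y/q)\big]+c_\theta v^{-r}P(\pm vw)\Big\}.$$

The mass lies between $1$ and $(1+B^2/v^2)^{r/2}+(B/v)^r$. Fix $v$ so that this is at most $1+\varepsilon$. By (4.9), the function $(Dx+\bar x)/q$ is bounded by $2^{J\beta}+v$ and has Hölder constant at most $1+\varepsilon/2$. Multiplication by $w$ adds $O(b^{-\beta})$ to this constant. Hence $\nu_\theta$ is carried by $(1+\varepsilon)\mathcal S_b$ for large $b$.

The odd moments of $\nu_\theta$ vanish. For even $k\le r$,
$$\langle N_k(\nu_\theta),\psi^{\otimes k}\rangle=E_\mu\Big[\big(1+\bar x^2/v^2\big)^{(r-k)/2}\big(\langle x,A^*\psi\rangle+\bar x\langle w,\psi\rangle\big)^k\Big]+c_\theta v^{k-r}\langle w,\psi\rangle^k.$$
Since $r-k$ is even, the expression in square brackets is a polynomial of degree at most $r$ in $\bar x$ and $\langle x,A^*\psi\rangle$. The coefficient of $\bar x^r$ equals that of $c_\theta$, so these two terms combine into a multiple of $E_\mu\bar x^r+c_\theta$. Moreover $\int A^*\psi=0$.

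Every term is therefore constant by (4.8), with one exception. For $k=r$ there is also the term
$$E_\mu\langle x,A^*\psi\rangle^r=\langle A^{\otimes r}M_r^\theta,\psi^{\otimes r}\rangle.$$
This proves (i) and (ii). Finally, stationarity gives
$$F(\nu_\theta)^r=\big(E_\mu(Dx(0)+\bar x)^r+c_\theta\big)\int\omega^r,$$
and (iii) follows.

**The case $\beta\ge1$.** Here we discard the large paths and restore their moments exactly, using a small multiple of a fixed measure $\nu_0$.

*Step 1: the operator.* Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]$, with $\delta<1$. Lemma 4.1 with $S=\sqrt\delta$ shows that $\chi*x(0)\to x(0)$ in $L_r(\mu)$ as $\delta\to0$, uniformly on $\Theta_B$. Fix $\delta$ so that their $r$-th moments differ by at most $\eta$. Put
$$Dz=\chi*\big(z\,\mathbf 1_{[2ab,(1-2a)b]}\big),\qquad Ax=D(wx)=\chi*(wx).$$
For $ab\ge1$, these functions are supported in $[ab,(1-a)b]$, and $A$ is a contraction. In the rest of the proof, constants do not depend on $b$.

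*Step 2: small and large paths.* For $x\in\Sigma$, the function $\tilde x(t)=b^{-\beta}x(bt)$ also lies in $\Sigma$. By Leibniz's rule, the Hölder constant of $(\omega\tilde x)^{(m)}$ is at most $1+C\|\tilde x\|_{C^m[0,1]}$, and its supremum is at most $C\|\tilde x\|_{C^m[0,1]}$. By the compactness in Lemma 4.1, this $C^m$ norm tends to zero as $|\tilde x|_{[0,1]}\to0$, uniformly over $\tilde x\in\Sigma$.

Convolution with $\chi$ increases neither the Hölder constant nor the supremum. So there is $c_0>0$ such that
$$|x|_{[0,b]}\le v:=c_0b^\beta\quad\Longrightarrow\quad Ax\in(1+\varepsilon)\mathcal S_b.\tag{4.10}$$

For absolutely continuous $z$ with $z(0)=0$, put $\|z\|_*^2=b\int_0^b(z')^2$. Since $\beta\ge1$, the proof of Lemma 4.1 gives $|\tilde x|+|\tilde x'|\le C(1+|\tilde x|_{[0,1]})$ almost everywhere on $[0,1]$. Hence
$$|x|_{[0,b]}>v\quad\Longrightarrow\quad\|wx\|_*\le C|x|_{[0,b]}.\tag{4.11}$$
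Also $\|w\|_*\le C$.

*Step 3: the measure $\nu_0$.* Let $\zeta(t)=W_0(t/b)$, where $W_0$ is a Brownian motion on $[0,1]$. The Cameron–Martin norm of $\zeta$ is $\|\cdot\|_*$.

A Gaussian polynomial $U$ of degree at most $r$ satisfies $(EU^4)^{1/4}\le3^{r/2}(EU^2)^{1/2}$, see Janson (1997, Chapter 5). By Hölder's inequality, $(EU^2)^{1/2}\le3^rE|U|$. Choose $K_0$, depending only on $r$, so that the event $\mathcal E=\{\sup|\zeta|\le K_0\}$ has $P(\mathcal E^c)^{1/2}\le3^{-r}/2$. The Cauchy–Schwarz inequality then gives
$$(EU^2)^{1/2}\le2\cdot3^r\,E|U|\mathbf 1_{\mathcal E}.\tag{4.12}$$

Let $\nu_0$ be the law of $\lambda D\zeta$ given $\mathcal E$, where $\lambda$ is independent of $\zeta$ and uniform on $[0,\lambda_0]$. Choose $\lambda_0>0$, independently of $b$, so that all derivatives of these paths of orders $0,\dots,m+1$ are bounded by $1/2$. Then $\nu_0$ is carried by $\mathcal S_b$, and $F(\nu_0)\le1$.

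Consider polynomials $P=\sum_{k=0}^rP_k$, where $P_k(y)=\langle\varphi_k,y^{\otimes k}\rangle$ and $\varphi_k\in L_2([0,b]^k)$. We claim that
$$|P_k(Dz)|\le C\|z\|_*^k\int|P|\,d\nu_0.\tag{4.13}$$
By homogeneity, assume $\|z\|_*=1$. Put $U=P_k(D\zeta)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$|EP_k(D\zeta+sDz)|\le e^{1/2}(EU^2)^{1/2},\qquad|s|\le1.$$
The expectation on the left is a polynomial in $s$ of degree at most $k$, whose coefficient of $s^k$ is $P_k(Dz)$. So (4.12) gives $|P_k(Dz)|\le CE|U|\mathbf 1_{\mathcal E}$. In turn, $U$ is the coefficient of $\lambda^k$ in $P(\lambda D\zeta)$, and therefore $|U|\le C\int_0^{\lambda_0}|P(\lambda D\zeta)|\,d\lambda$. This proves (4.13).

*Step 4: restoring the moments.* We wish to represent the functional
$$\Lambda_\theta(P)=E_\mu P(Ax)+c_\theta P_r(A1)=P_0+\sum_{k=1}^r\langle\varphi_k,A^{\otimes k}M_k^\theta\rangle.$$
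Let $\nu'_\theta$ be the image under $A$ of $\mu$ restricted to $\{|x|_{[0,b]}\le v\}$, plus an atom of mass $c_\theta v^{-r}$ at $vA1$. By (4.10), it is carried by $(1+\varepsilon)\mathcal S_b$. We have
$$\Lambda_\theta(P)-\int P\,d\nu'_\theta=E_\mu\big[P(Ax);\,|x|_{[0,b]}>v\big]-c_\theta\sum_{k<r}v^{k-r}P_k(A1).$$
For $v\ge1$, (4.11) and (4.13) bound this in absolute value by $e_b(\theta)\int|P|\,d\nu_0$, where
$$e_b(\theta)=C\Big(E_\mu\big[|x|_{[0,b]}^r;\,|x|_{[0,b]}>v\big]+B^r/v\Big).$$

The variables $|x|_{[0,b]}^r$ are dominated by averages of the identically distributed integrable variables $x(t)^r$. They are therefore uniformly integrable in $b$. Since $v\to\infty$, we get $e_b(\theta)\to0$ for each $\theta$. For large $b$, the set $\Theta'=\{e_b\le\eta\}$ thus has probability at least $1-\varepsilon$.

For $\theta\in\Theta'$, the Hahn–Banach theorem in $L_1(\nu_0)$ provides a function $g_\theta$ with $|g_\theta|\le\eta$ and
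$$\Lambda_\theta(P)-\int P\,d\nu'_\theta=\int Pg_\theta\,d\nu_0\qquad\text{for all }P.$$
The measure $\nu_\theta=\nu'_\theta+(\eta+g_\theta)\nu_0$ is positive and has mass $1+\eta$. Its moments are
$$N_k(\nu_\theta)=A^{\otimes k}M_k^\theta+\eta N_k(\nu_0),\qquad1\le k\le r.$$
This proves (i) and (ii).

Both sides of the last identity are continuous functions, so they agree on the diagonal. Also $|Ax-w\,(\chi*x)|\le Cb^{-1}\chi*|x|$. Hence, uniformly in $\theta\in\Theta'$,
$$F(\nu_\theta)^r=\big(E_\mu(\chi*x(0))^r+c_\theta\big)\int\omega^r+\eta F(\nu_0)^r+O(1/b).$$
This gives (iii) for large $b$. ∎

The proof of (4.1), and hence of Theorem 2.1, is complete.

**Remark 4.1.** Since $C^*(l)=\underline C$, Section 4.3 shows that $C^*(l)$ is the supremum of the Bayes risks in (2.1) over finite matched families with finite mutual distances $d$.

### 4.5. Proof of Theorem 2.2

We use renormalization as in Donoho and Low (1992), tests between convex sets as in Donoho and Liu (1991), and the method of Birgé (2006) for combining tests.

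The map $x\mapsto\lambda^\beta x(\cdot/\lambda)$ preserves $\mathcal P$ and matching. It multiplies $F$ by $\lambda^\beta$ and $d$ by $\lambda^{r\beta+(r-1)/2}$. Hence, for $s>0$,
$$\sup\{|F(\mu)-F(\mu')|:\ \mu,\mu'\text{ matched},\ d\le s\}=\Omega s^\kappa,\qquad\kappa=\frac{2\beta}{2r\beta+r-1}<\frac12.\tag{4.14}$$

To see that $\Omega>0$, take a nonzero $y\in\mathcal S_1$. Consider the two laws of $y\cos U$, with $U$ uniform on $\{2j\pi/r\}_{j=1}^r$ or on $\{(2j+1)\pi/r\}_{j=1}^r$. Their moments agree below order $r$ and differ at order $r$. The stationary laws built from them in Section 4.3 are matched, lie at finite distance, and have different values of $F$.

**Two-point bound.** In testing two matched laws at distance $d$, the smallest average error probability is $\Phi(-d/2)$, where $\Phi$ is the standard normal distribution function. Thus
$$C^*(\beta,r)\ge\Phi(-1/2)\,\Omega\ge0.3\,\Omega.$$
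In particular, $\Omega<\infty$.

**Upper bound.** Take a finite family as in Remark 4.1, and enlarge it to the set of all its mixtures. The experiment is then a finite-dimensional Gaussian shift with Euclidean distance $d$. Both its mean and $F^r$ are affine in the mixing weights.

Consider the finitely many cells $[i\Omega,(i+1)\Omega]$ that meet the range of $F$. Let two cells $i<i'$ have gap $j=i'-i-1\ge1$. By (4.14), the compact convex sets $\{F\le(i+1)\Omega\}$ and $\{F\ge i'\Omega\}$ are at distance at least $j^{1/\kappa}$. A half-space test separates them with both error probabilities at most $\Phi(-j^{1/\kappa}/2)$. We say that the cell on the rejected side loses this test.

Let $G_i$ be the largest gap at which cell $i$ loses, with $G_i=0$ if it never loses. For any two cells,
$$|i-i'|\le1+\max(G_i,G_{i'}).\tag{4.15}$$
Let $i_*$ be a cell containing the true value. It takes part in at most two tests at each gap. Therefore
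$$P(G_{i_*}\ge j)\le p_j:=2\sum_{k\ge j}\Phi(-k^{1/\kappa}/2),\qquad EG_{i_*}\le2\sum_{k\ge1}k\,\Phi(-k^2/2)<0.8.$$
Estimate $F$ by the midpoint of a cell that minimizes $G_i$. By (4.15), the error is at most $(3/2+G_{i_*})\Omega$. Hence $C^*(\beta,r)\le2.3\,\Omega$.

**Confidence intervals.** We use the losses $l_z(u)=\min\{1,(u-z)_+\}$.

By (4.15), the cells with $G_i<j$ lie in an interval of length $(j+1)\Omega$. Its midpoint has error at most $z=(j+1)\Omega/2$ with probability at least $1-p_j$. Thus $C^*(l_z)\le p_j$. If $p_j<\alpha$, Theorem 2.1 gives
$$\limsup_n\Delta_n(\alpha)/\rho_n\le z+1.$$
Since $\log p_j\sim-j^{2/\kappa}/8$, we may take $j\sim(8\log(1/\alpha))^{\kappa/2}$.

Conversely, for small $\alpha$ define $s$ by $\Phi(-s/2)=2\alpha$. Then $s^2\sim8\log(1/\alpha)$. By (4.14), some matched pair with $d\le s$ has values of $F$ differing by at least $\Omega s^\kappa-1$. Put $z=(\Omega s^\kappa-1)/2-1$. Every decision incurs loss $l_z=1$ under at least one of these two laws, so $C^*(l_z)\ge2\alpha$. Theorem 2.1 gives $\liminf_n\Delta_n(\alpha)/\rho_n\ge z$. The two bounds are equivalent as $\alpha\to0$. ∎

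### 4.6. Proof of Theorem 2.3

In this subsection constants do not depend on $r$.

**The optimal constant.** By Theorem 2.2, it suffices to bound $\Omega$ for large $r$. Let $\mu,\mu'$ be matched, with $d\le1$ and $F=F(\mu)\ge F'=F(\mu')$. For a fixed bounded kernel $\psi$ supported in $[-1,1]$, (4.3) gives
$$\big|E_\mu\langle x,\psi_\delta\rangle^r-E_{\mu'}\langle x,\psi_\delta\rangle^r\big|\le s_\delta^r,\qquad s_\delta=C\sqrt r\,\delta^{-(1-1/r)/2}.\tag{4.16}$$

We first show that
$$F-F'\le C(1+F\log r)/r.\tag{4.17}$$
We may assume $F\ge1/r$. Put $g=\langle x,K_{r^6}\rangle$, $S=r^7$ and $v=rS^\beta$. Since $K$ is a probability density, (4.16) yields $(E_\mu g^r)^{1/r}\le F'+C/r$. By Lemma 4.1,
$$|x(0)-g|\le C\big(|x|_{[-S,S]}+v\big)/r.$$
It follows that
$$\big(E_\mu[x(0)^r;\,|x(0)|>v]\big)^{1/r}\le F'+C(1+F)/r.$$
Because the moments of order $r-2$ agree, we also have
$$E_\mu[x(0)^r;\,|x(0)|\le v]\le v^2E_{\mu'}x(0)^{r-2}\le v^2(F')^{r-2}.$$
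One of these two expectations is at least $F^r/2$. If it is the first, (4.17) is immediate. If it is the second, then $(F'/F)^{r-2}\ge F^2/(2v^2)\ge r^{-C}$, and (4.17) follows again.

Put $F_0=r^{(\beta+1)/(2\beta+1)}$. For $F\le F_0$, (4.17) is the required bound.

For $F>F_0$, let $\psi$ reproduce polynomials of degree $m$, and take $\delta=C_1r^{-1/(2\beta+1)}$. Choose $C_1$ so that $s_\delta\le F_0/4$ for large $r$. Since $|\langle x,\psi_\delta\rangle-x(0)|\le C\delta^\beta$, the $L_r(\mu)$-norm of $\langle x,\psi_\delta\rangle$ is at least $F_0/2$. Now (4.4) and (4.16) give
$$F-F'\le C\delta^\beta+2^{-r}F_0\le Cr^{-\beta/(2\beta+1)}.$$
This proves the first assertion.

**The LNS estimator.** We use only fixed bounded signals $x$. For these, the boundary correction changes $S_{r,\psi_\delta}$ by $O_P(T^{-1/2})$. By Section 4.2, the centred statistic converges in law to a centred normal variable $Z$ with variance
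$$u^{2r}:=r!\,\delta^{1-r}\int\langle\psi,\psi(\cdot+s)\rangle^rds.$$
Here $u\ge c\sqrt r\,\delta^{-(1-1/r)/2}$.

At $x=0$, the lower limit of the normalized risk is at least $EZ_+^{1/r}\ge\Phi(-1)\,u$.

Next fix $\xi>0$ with $|\int\psi(t)e^{i\xi t}dt|\le1/2$. Take $x(t)=c\,\delta^\beta\cos(\xi t/\delta)$, with $c$ so small that $x\in\Sigma$. Then $F_T(x)\to F\ge c'\delta^\beta$, and the $L_r$ mean of the smoothed signal tends to at most $F/2$. The limit in law of the normalized estimator is thus at most $F/2+|Z|^{1/r}$. So the lower limit of the normalized risk is at least $F/2-u$.

Together, these two signals give the lower bound
$$c\max\big\{\sqrt r\,\delta^{-(1-1/r)/2},\ \delta^\beta\big\}\ge c\,r^{\beta/(2\beta+1-1/r)}\ge c\,r^{\beta/(2\beta+1)}.\qquad∎$$
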